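# Automatic Conditional Monte Carlo Estimation of Quantile Sensitivities for Convex Losses

Claude

*Autonomous unpublished manuscript*

Gradients of quantiles and probabilities drive risk allocation and chance-constrained optimization. Fu, Hong, and Hu (2009) showed that conditional Monte Carlo estimates a quantile sensitivity at the canonical rate, provided the analyst finds a suitable conditioning for the model at hand. We remove this step, at a logarithmic price, for losses that are convex in a log-concave input vector of dimension $d$. A single branching estimator, which runs the simulator at inputs drawn from Gaussian tilts of the input law, has error $O_p(N^{-1/2}\log^3(dN))$ after $N$ runs in expectation. It requires a positive output density, together with moment and Lipschitz conditions on the output distribution near the quantile. The constant depends only on these conditions. No smoothness, Lipschitz constant, or nondegeneracy of the loss in its inputs is needed. We also treat chance-constrained convex programs with a jointly convex constraint function, log-concave inputs, bounded subgradients, bounded output density, and compact domain. They can be solved to tolerance $\epsilon$ with $\epsilon^{-2}$ runs up to logarithmic factors, and this order is optimal.

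*Key words:* quantiles; conditional Monte Carlo; gradient estimation; splitting; log-concavity; chance constraints

## 1. Introduction

A quantile sensitivity is determined by the scenarios in which the loss equals the quantile, and ordinary simulation rarely produces scenarios close to these. For this reason the batching estimator of Hong (2009) and the kernel estimator of Liu and Hong (2009) converge at rates $n^{-1/3}$ and $n^{-2/5}$. Fu et al. (2009) recovered the rate $n^{-1/2}$ by conditioning, and they noted its price: the conditioning must be designed for each model. It has to yield a computable conditional distribution whose derivatives have moderate variance. L'Ecuyer et al. (2022), who developed the method for density estimation, expected this choice to remain largely problem dependent.

This paper shows that one conditioning works, up to logarithmic factors, for all convex losses with log-concave inputs. We condition on increasingly accurate noisy observations of the whole input vector, and we replicate scenarios as their losses approach the target level. Theorem 1 concerns a band of losses of relative width $\delta$ at a level that is not too far in the lower tail. It estimates averages over this band with cost and second moment polynomial in $\log(d/\delta)$. Under regularity conditions on the output distribution, Theorem 2 deduces the rate $N^{-1/2}\log^3(dN)$ for quantile sensitivities. Under joint convexity and boundedness conditions, Theorem 3 determines the simulation complexity of chance-constrained programs up to logarithms. Cost always means simulator runs. We assume that the inputs can be chosen and that Gaussian tilts of their law can be sampled.

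To our knowledge, no earlier estimator has a guarantee that is uniform in this way. Generalized likelihood ratio estimators (Peng et al. 2018, Glynn et al. 2021) reach the canonical rate, but they use the analytic form of the model and need moment conditions on a model-specific weight. Recent methods that use only outputs have gradient error near $n^{-1/3}$ (Cao et al. 2026). For convex losses with Gaussian inputs, the spherical-radial formula (van Ackooij and Henrion 2014) provides a general conditioning, but its variance grows polynomially in $d$ even for a linear loss; see §3. Stochastic gradient methods for chance constraints have relied on smoothing (Andrieu et al. 2007, Kannan and Luedtke 2018) or on special structure (Bardakci et al. 2018).

The construction combines known tools. Replication near a target is splitting (Kahn and Harris 1951, Au and Beck 2001). The noisy observations are the stochastic localization of Eldan (2013), in the form given by El Alaoui and Montanari (2022). Alternating between noise and resampling, with a cap on rejections, follows Lee et al. (2021) and Kook et al. (2024). The closest estimator is the path branching of Giles and Haji-Ali (2022), who also compute variance through last common ancestors. They assume a bound on conditional band probabilities and verify it for elliptic diffusions. Our main task is to derive such bounds, and a bound on the rejection cost, from convexity alone.

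## 2. Branching Conditional Monte Carlo Form of $q'_\alpha(\theta)$

Let the loss be $L=h(X,\xi;\theta)$, where $h$ is measurable, and is finite and convex in its first argument. The vector $X\in\mathbb R^d$ has a law $\mu$ with a log-concave density. After an affine change of variables, $X$ has mean zero and identity covariance. The optional input $\xi$ is independent of $X$ and may enter $h$ in any way, including discontinuously. The parameter $\theta$, which may be a vector, can affect $h$ and the law of $\xi$. We suppress it when it is fixed.

Let $F$, $f$, and $q_\alpha$ be the distribution function, density, and $\alpha$-quantile of $L$. Let $D=\partial_\theta h$, and let $S$ be the score function of $\xi$. Put
$$g_D(t)=f(t)\,\mathrm E[D\mid L=t],\qquad g_S(t)=\mathrm E[S\,1\{L\le t\}].$$
Under the usual interchange conditions, $\partial_\theta F=g_S-g_D$. Differentiating $F(q_\alpha(\theta);\theta)=\alpha$ then gives
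$$q'_\alpha(\theta)=\frac{g_D(q_\alpha)-g_S(q_\alpha)}{f(q_\alpha)}.\tag{1}$$
For $S=0$ this is the formula of Hong (2009). The term $g_S$ is an ordinary expectation, so the difficulty lies in $g_D$ and $f$.

A *run* evaluates $h$ and $D$ at a chosen $x$ and a previously generated $\xi$. For $s\ge0$ and $y\in\mathbb R^d$, define the Gaussian tilt
$$\mu_{s,y}(dx)\propto \exp(y\cdot x-s|x|^2/2)\,\mu(dx).$$
Sampling from it takes no runs. If $\mu$ is normal, the tilt is normal with mean $y/(1+s)$ and covariance $I/(1+s)$. If $X$ has independent components, the tilt is a product of one-dimensional log-concave laws.

Fix a level $t$ and a scale $\sigma>0$.

**Assumption 1.** *The variable $\Lambda=-\log\Pr\{L\le t-\sigma\mid\xi\}$ satisfies $\mathrm E[\Lambda^3]\le b^3$ for some $b<\infty$.*

When $\xi$ is absent, this says only that $F(t-\sigma)\ge e^{-b}$.

For $0<\delta\le1/8$, define the scaled distance to the level, the band, and an importance function by
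$$r=\frac{t-h}{\sigma},\qquad A=\{0\le r<\delta\},\qquad w=\frac1{\max\{\delta,\min\{r,1\}\}}.$$
Let
$$\ell=\log(d/\delta),\qquad \tau=\frac1{6\log(1/\delta)},\qquad s_0=0,\qquad s_j=\frac{\delta^3}{d}e^{(j-1)\tau}\quad(j\ge1).$$
Let $J$ be the first index with $s_J\ge d^3/\delta^6$, and let $M=\lceil(J/\delta)^2\rceil$. For an absolute constant $C$, we have $\ell\le J\le C\ell\log(1/\delta)$ and $\log M\le C\ell$.

A *tree* starts in generation 0 with one particle, which has $W=1$ and $y=0$. For $j=0,\dots,J$, each particle of generation $j$ independently does the following.

1. It draws $x$ from $\mu_{s_j,y}$ repeatedly until $h(x,\xi)\le t$. In generation 0, every trial also draws a new $\xi$. Later particles inherit the accepted $\xi$. If $M$ trials fail, the particle is discarded.
2. If $j<J$, it draws a standard normal vector $\mathcal N$ and sets
$$y'=y+(s_{j+1}-s_j)x+\sqrt{s_{j+1}-s_j}\,\mathcal N,\qquad W'=w(x,\xi).$$
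It has a Poisson number of children with mean $W'/W$, each in state $(W',y',\xi)$.
3. If $j=J$ and $(x,\xi)\in A$, it records $(x,\xi)$ with weight $1/(\delta W)$.

For a scalar or vector function $\varphi(x,\xi)$, let $Z(\varphi)$ be the weighted sum of $\varphi$ over the recorded points. Write
$$\|\varphi\|=\big(\delta^{-1}\mathrm E[|\varphi|^41_A]\big)^{1/4}.$$
The following theorem is the main result. All proofs are in the appendix.

**Theorem 1.** *In the model above, suppose that Assumption 1 holds. Then $\|1\|^4\le b$, and there is a constant $C$ depending only on $b$ such that, for every measurable $\varphi$ with $\|\varphi\|<\infty$:*

*(a) $\left|\mathrm E[Z(\varphi)]-\dfrac{\mathrm E[\varphi1_A]}{\delta F(t)}\right|\le C\delta\|\varphi\|$;*

*(b) $\mathrm E|Z(\varphi)|^2\le C\ell^2\|\varphi\|^2$;*

*(c) the expected number of runs in the tree is at most $C\ell^4$.*

**Remark 1.** The variables $Z(1)$ and $Z(D)$ estimate $\sigma f(t)/F(t)$ and $\sigma g_D(t)/F(t)$. The single-run estimate $1_A/\delta$ has second moment of order $1/\delta$. For $Z(1)$, the product of cost and second moment is $O(\ell^6)$. The band can therefore be made thin enough for its bias to be negligible.

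**Remark 2.** No conditional distribution of $L$ is ever computed, and the tree is grown from values of $h$ alone. Losses that are concave in $X$ are handled by replacing $L$ with $-L$ and $\alpha$ with $1-\alpha$.

As an example, take a first-come, first-served single-server queue that starts empty. Suppose that the service times $U_m$ and interarrival times $I_m$ are independent and have log-concave densities. The system time of customer $i$ is
$$L=\max_{1\le k\le i}\Big(\sum_{m=k}^iU_m-\sum_{m=k+1}^iI_m\Big),$$
which is convex in its $2i-1$ inputs. For given $b$, the bounds in Theorem 1 grow only polylogarithmically in $i$. Other convex losses include completion times in fork–join and activity networks, sums of dependent lognormals, and finite optimal costs of linear programs with random right-hand sides.

Convexity of the loss cannot be weakened to convexity of its sublevel sets.

**Proposition 1.** *Let $0<\delta\le1/8$ and $d\ge4\log(1/\delta)$, and let $X$ be uniform on a ball in $\mathbb R^d$. There is a family of quasiconvex losses, each uniformly distributed on $[0,1]$, with the following property. For every randomized algorithm that makes $n$ evaluations, there is a loss in the family for which the probability of ever observing a value in $(1/2-\delta,1/2]$ is at most $5n\delta$.*

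For a convex loss with the same distribution, Theorem 1 implies that $O(\ell^6)$ runs find such a value with probability at least $1/2$.

## 3. Branching Conditional Monte Carlo Estimator of $q'_\alpha(\theta)$

We now measure the loss in units of $\sigma$, so that $\sigma=1$, and we write $q=q_\alpha(\theta)$.

**Assumption 2.** *Equation (1) holds, $L$ has a density on $[q-2,q+2]$, and there is a constant $c\ge1$ such that:*

*(i) Assumption 1 holds with $t=q-1$ and $b=c$, and $\mathrm E|S|^2\le c$;*

*(ii) $f(t)\ge1/c$ and $f(t)\,\mathrm E[1+|D|^4\mid L=t]\le c$ for $|t-q|\le2$;*

*(iii) $|f(t)-f(q)|+|g_D(t)-g_D(q)|+|g_S(t)-g_S(q)|\le c|t-q|$ for $|t-q|\le2$.*

For $n\ge8$, let $\hat q$ be the $\lceil n\alpha\rceil$th smallest of $n$ independent losses. Grow $n$ independent trees with $t=\hat q$ and $\delta=1/n$, and let $\bar Z$ be the average of their outputs. From $n$ further independent runs, compute $\bar S=(\alpha n)^{-1}\sum_iS_i1\{L_i\le\hat q\}$. The estimator is
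$$\hat q'_\alpha(\theta)=\frac{\bar Z(D)-\bar S}{\bar Z(1)},\tag{2}$$
taken to be zero if the denominator vanishes.

**Theorem 2.** *In the model of §2, suppose that Assumption 2 holds. There is a constant $C$ depending only on $c$ such that the estimator uses at most $Cn\log^4(dn)$ runs in expectation and*
$$\Pr\{|\hat q'_\alpha(\theta)-q'_\alpha(\theta)|>\epsilon\}\le\frac{C\log^2(dn)}{n\epsilon^2},\qquad 0<\epsilon\le1.$$
*Hence an expected budget of $N$ runs gives error $O_p(N^{-1/2}\log^3(dN))$, uniformly over all models with the same $c$.*

**Remark 3.** When $\xi$ is absent, conditions (i)–(iii) concern only the joint law of $(L,D)$. They do not involve the way the loss is built from its inputs. The estimator does not need to know $c$. This constant grows as $\alpha$ approaches 0 or 1, so we make no claim of rare-event efficiency.

**Remark 4.** The exponent $1/2$ is optimal. Let $h=X+\theta\psi(\xi)$, where $X$ is standard normal, $\xi$ is uniform, and $\psi$ is an unknown function with values $\pm1$. At $\theta=0$, Assumption 2 holds with $c$ depending only on $\alpha$, and $q'_\alpha=\mathrm E[\psi(\xi)]$. A run reveals one value of $\psi$, so the standard $\epsilon^{-2}$ lower bound for estimating a mean applies.

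An estimator with rate $n^{-1/2}$ for each fixed model can still deteriorate with dimension. Let $X$ be standard normal and $L=X_1$, and estimate $f(1)$ by conditioning on $\omega=X/|X|$, as the spherical-radial method does. For $\omega_1>0$ the estimate is $\chi_d(1/\omega_1)/\omega_1$, where $\chi_d$ is the density of $|X|$. It has order $\sqrt d$ on the event $|1/\omega_1-\sqrt d|\le1$, whose probability has order $d^{-1/2}$. Its variance is thus at least of order $\sqrt d$, while $c$ does not depend on $d$.

## 4. Applications

### 4.1. Portfolio Credit Risk

Fu et al. (2009) study $L=\sum_il_i1\{\text{obligor }i\text{ defaults}\}$, where the losses $l_i$ are independent of the latent variables that determine default. They derive one conditioning for the parameter of an individual obligor and another for the parameter of a common shock.

Let $\xi$ collect the latent variables, and suppose that $(l_i)$ has a log-concave density. Given $\xi$, the loss is linear in $(l_i)$, so the model has the form of §2 under any dependence among defaults. Parameters of the latent law enter through $S$, and under Assumption 2 the same trees serve for all of them.

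Suppose, for instance, that the $l_i$ are independent and uniform on $[0,1]$ and that $t>\sigma$. When $k$ obligors default, requiring each of their losses to be at most $(t-\sigma)/k$ shows that $\Lambda\le k\log^+(k/(t-\sigma))$. Assumption 1 therefore holds, with $b$ determined by $t-\sigma$ and the distribution of the number of defaults.

### 4.2. Chance-Constrained Programs

Now let $\xi$ be absent, and consider
$$\min_{\theta\in\Theta}\ \psi(\theta)\quad\text{subject to}\quad F(0;\theta)=\Pr\{h(X;\theta)\le0\}\ge\alpha.\tag{3}$$
Joint chance constraints correspond to taking $h$ to be a maximum. Minimizing a quantile corresponds to adding the level as a decision variable.

**Assumption 3.** *The function $h$ is finite and jointly convex in $(x,\theta)$. The known set $\Theta$ is compact and convex, with diameter at most $R$. The known objective $\psi:\Theta\to[0,1]$ is continuous and convex, and (3) is feasible. For $\theta\in\Theta$, the loss has a density bounded by $\bar f$, and a run returns a measurable subgradient $D$ of $h(x;\cdot)$ at $\theta$ with $|D|\le G$. The positive bounds $R$, $\bar f$, and $G$ are known.*

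The feasible set is convex by the theorem of Prékopa (1973). The obstacle to a subgradient method is the variance of the gradient of $F(0;\theta)$, which Theorem 1 controls.

**Theorem 3.** *Suppose that $X$ is as in §2 and Assumption 3 holds. Let $\Gamma=1+\bar fGR$, let $\psi^*$ be the optimal value of (3), and let $\epsilon,\eta,\zeta\in(0,1/2]$. There is an algorithm that uses at most*
$$C\,\frac{\Gamma^2}{\epsilon^2}\,\log^8\frac{d\,\Gamma}{\epsilon\eta\zeta}$$
*runs and, with probability at least $1-\zeta$, returns $\hat\theta\in\Theta$ with*
$$\psi(\hat\theta)\le\psi^*+\eta,\qquad F(0;\hat\theta)\ge\alpha-\epsilon.$$
*The constant $C$ depends only on $\alpha$.*

*Conversely, let $G=2$, $R=4$, $\bar f\ge1$, $\eta=\epsilon/\bar f$, and $\zeta=1/3$, and let $\epsilon$ be sufficiently small. Every algorithm with this guarantee needs $\Omega(\Gamma^2/\epsilon^2)$ runs when the dimension of $\theta$ is large enough.*

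**Remark 5.** The upper bound does not depend on the dimension of $\theta$. The lower bound is inherited from deterministic convex optimization. Up to logarithms, this class of chance constraints is therefore no harder than nonsmooth convex optimization without randomness.

## 5. Concluding Remarks

For convex losses with log-concave inputs, the choice of conditioning can be automated at a cost that is polylogarithmic in dimension and accuracy. Our results count simulator runs, assume exact arithmetic, and treat draws from the tilted input law as free. These draws are simple for normal or independent inputs but can be expensive for a general $\mu$. We have not optimized the constants or the logarithmic powers, and we report no numerical experiments. A good hand-derived estimator, where one exists, will likely be faster. Adaptive choices of the sequence $s_j$, and versions that remain efficient as $\alpha\to1$, are natural next steps.

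## Appendix

We repeatedly use Prékopa's (1973) theorem: integrating a jointly log-concave function over some of its variables gives a log-concave function of the others.

### A.1. Proof of Theorem 1

In this subsection $C$ depends only on $b$. Let $K=\{r\ge0\}$, and recall that $r$ is concave in $x$. By Prékopa's theorem, $u\mapsto\Pr\{r\ge u\}$ is log-concave for fixed $\xi$ under any log-concave law of $x$. Under $\mu$, this function is at most 1 at $u=0$ and equals $e^{-\Lambda}$ at $u=1$. Hence $\Pr\{r\ge\delta\mid\xi\}\ge e^{-\delta\Lambda}\Pr\{K\mid\xi\}$. With Jensen's inequality, this gives
$$\Pr\{A\mid K,\xi\}\le\delta\Lambda,\qquad \Pr\{A\}\le b\delta,\qquad F(t)=\Pr\{K\}\ge e^{-b}.\tag{4}$$
In particular $\|1\|^4\le b$. Also, conditioning on $K$ multiplies the mean of a nonnegative variable by at most $e^b$.

The first lemma controls rejections at points close to the level.

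**Lemma 1.** *Fix $s>0$ and $\xi$ with $\Lambda<\infty$. Let $X\sim\mu$, $Y=sX+\sqrt s\,\mathcal N$, and $a(y)=\mu_{s,y}\{r\ge0\}$. For $\kappa,u\in(0,1]$,*
$$\mathrm E[a(Y)^{\kappa-1}1\{r(X)\ge0\}]\le1,\qquad \mathrm E[a(Y)^{\kappa-1}1\{0\le r(X)<u\}]\le u\Lambda/\kappa.$$

*Proof.* The law of $X$ given $Y=y$ is $\mu_{s,y}$. The first expectation therefore equals $\mathrm E[a(Y)^\kappa]\le1$.

Let $Q(y,u)=\mu_{s,y}\{r\ge u\}$. The joint density $\pi(x,y)$ is log-concave, and so is its marginal $\pi_Y$. The function
$$\pi_Y(y)Q(y,u)=\int\pi(x,y)1\{r(x)\ge u\}\,dx$$
is jointly log-concave in $(y,u)$. Another application of Prékopa's theorem shows that
$$H(u)=\mathrm E[Q(Y,u)^\kappa]=\int[\pi_Y(y)Q(y,u)]^\kappa\,\pi_Y(y)^{1-\kappa}\,dy$$
is log-concave. We have $H(0)\le1$ and $H(1)\ge\mathrm E[Q(Y,1)]=e^{-\Lambda}$. Thus $H(u)\ge H(0)e^{-u\Lambda}$, and $H(0)-H(u)\le u\Lambda$. By concavity of $z\mapsto z^\kappa$,
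$$Q(y,0)^\kappa-Q(y,u)^\kappa\ge\kappa\,a(y)^{\kappa-1}[Q(y,0)-Q(y,u)].$$
Taking expectations proves the second bound. □

**Lemma 2.** *There is an absolute constant $C$ such that $\Pr\{1_U(X)\ne1_U(X+v)\}\le Cd|v|$ for every convex set $U$ and every vector $v$.*

*Proof.* Let $\rho$ be the density of $X$. Lovász and Vempala (2007, Theorem 5.14) show that a log-concave density with mean zero and identity covariance satisfies $\sup\rho\le2^{2d+4}\rho(0)$, and $\rho(z)\ge2^{-9d|z|}\rho(0)$ for $|z|\le1/9$. So $\rho(z)\ge2^{-7d}\sup\rho$ on that ball. With $\lambda=1/(2d)$, log-concavity gives
$$\rho((1-\lambda)x+\lambda z)\ge2^{-7/2}\rho(x),\qquad |z|\le1/9.$$

Let $v\neq0$. For $y\perp v$, let $\rho^*(y)$ and $\bar\rho(y)$ be the supremum and the integral of $\rho$ on the line through $y$ parallel to $v$. Taking $z$ parallel to $v$ yields
$$\bar\rho((1-\lambda)y)\ge(2\lambda/9)\,2^{-7/2}\rho^*(y).$$
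The left side integrates over $y$ to $(1-\lambda)^{1-d}\le2$, so $\int\rho^*\le Cd$. On each such line, the two indicators differ on a set of length at most $2|v|$. The probability is therefore at most $2|v|\int\rho^*$. □

**A single line of descent.** Consider the procedure with no cap $M$ and with exactly one child per particle. Let $X_j$, $Y_j$, and $W_j$ be the accepted point and the state variables in generation $j$. Thus $W_0=1$ and $W_j=w(X_{j-1},\xi)$.

For comparison, let $(X^*,\xi)$ have the law of $(X,\xi)$ given $K$, and let $Y(s)=sX^*+B(s)$ for an independent Brownian motion $B$. By Bayes' formula, the law of $X^*$ given $\xi$ and $(Y(u))_{u\le s}$ is $\mu_{s,Y(s)}$ conditioned on $K$. Step 2 extends this observation process, and Step 1 resamples from this conditional law. By induction, for $1\le j\le J$,
$$(X_{j-1},\xi,Y_1,\dots,Y_j)\overset d=(X_j,\xi,Y_1,\dots,Y_j)\overset d=(X^*,\xi,Y(s_1),\dots,Y(s_j)).\tag{5}$$
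Let $\mathcal G_j$ be generated by $\xi,Y_1,\dots,Y_j$, and let $\nu_j$ be $\mu_{s_j,Y_j}$ conditioned on $K$. Given $\mathcal G_j$, the point $X_{j-1}$ has the log-concave law $\nu_j$ and is independent of $(X_j,Y_{j+1})$.

Put $p_j=\nu_j(A)$ for $1\le j\le J$, and $p_{J+1}=1_A(X_J,\xi)$.

**Proposition 2.** *For $j=0,\dots,J$, we have $\mathrm E[p_{j+1}^3/W_j^2]\le C\delta^3$.*

*Proof.* Let $p(s)=\Pr\{(X^*,\xi)\in A\mid\xi,Y(s)\}$. The filtering equation (Eldan 2013, El Alaoui and Montanari 2022) states that $p$ is a continuous martingale with quadratic variation $|v(s)|^2\,ds$, where $v(s)$ is the conditional covariance of $1_A$ and $X^*$.

*The case $j=0$.* Since $|v(s)|^2\le\mathrm E[|X^*|^2\mid\xi,Y(s)]$,
$$\mathrm E(p(s_1)-p(0))^2\le s_1e^bd=e^b\delta^3.$$
Also $p(0)\le\delta\Lambda$ by (4), and $|p(s_1)-p(0)|\le1$. Hence $\mathrm E[p_1^3]\le4e^b(b^3+1)\delta^3$.

*The case $1\le j<J$.* The conditional density of $X^*$ at time $s$ is $e^{-s|x|^2/2}$ times a log-concave function. Every such law has covariance at most $I/s$ (Brascamp and Lieb 1976). This also holds for its exponential tilts, so its centered moment generating function at $z$ is at most $\exp(|z|^2/(2s))$.

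When $p>0$, Jensen's inequality on $A$ gives $p\exp(z\cdot v/p)\le\exp(|z|^2/(2s))$. Choosing $z=sv/p$ yields
$$|v(s)|^2\le 2s^{-1}p(s)^2\log(1/p(s)).$$

On $[s_j,s_{j+1}]$, put $\beta(s)=3-6\log(s_{j+1}/s)$. It lies in $[5/2,3]$ because $6\tau\le1/2$. We follow the martingale proof of hypercontractivity (Neveu 1976). By Itô's formula, the drift of $p(s)^{\beta(s)}$ is at most
$$s^{-1}p^\beta\log(1/p)\,[\beta(\beta-1)-6]\le0.$$
This bounded process is therefore a supermartingale, and by (5),
$$\mathrm E[p_{j+1}^3\mid\mathcal G_j]\le p_j^{3-6\tau}.\tag{6}$$

Next, $u\mapsto\nu_j\{r\ge u\}$ is log-concave. It equals 1 at $u=0$ and $1-p_j$ at $u=\delta$, so it is at most $e^{-p_ju/\delta}$ for $u\ge\delta$. Since $1/w\le\max\{\delta,r\}$, on $\{p_j>0\}$ we have
$$\mathrm E[W_j^{-2}\mid\mathcal G_j]\le\delta^2+\int_\delta^\infty2u\,e^{-p_ju/\delta}\,du\le3\delta^2/p_j^2.\tag{7}$$
By (6), the event $\{p_j=0\}$ contributes nothing. The variables $W_j$ and $p_{j+1}$ are conditionally independent given $\mathcal G_j$. Combining (6), (7), Jensen's inequality, and $\mathrm E[p_j]\le be^b\delta$, we obtain
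$$\mathrm E[p_{j+1}^3/W_j^2]\le3\delta^2\,\mathrm E[p_j^{1-6\tau}]\le C\delta^{3-6\tau}=Ce\,\delta^3.$$

*The case $j=J$.* We have $W_J=1/\delta$ when $(X_{J-1},\xi)\in A$, and $W_J\ge1$ always. Hence
$$\mathrm E[p_{J+1}^3/W_J^2]\le\delta^2\,\mathrm E[p_J]+\mathrm E[p_J(1-p_J)].$$
The first term is at most $C\delta^3$. Let $U$ be the convex set $\{x:r(x,\xi)\ge\delta\}$. The second term is the least mean square error in predicting $1_U(X^*)$ from $\xi$ and $Y(s_J)$. One available predictor is $1_U(Y(s_J)/s_J)$. By Lemma 2 and (4), its mean square error is at most
$$e^b\Pr\{1_U(X)\ne1_U(X+\mathcal N/\sqrt{s_J})\}\le Cd^{3/2}/\sqrt{s_J}\le C\delta^3.\qquad\square$$

We now return to the tree. Couple it with the tree that has no cap $M$. The capped tree is obtained by stopping every particle that needs more than $M$ trials and deleting its descendants. In the uncapped tree, the mean numbers of children telescope along each line of descent. Thus, for any nonnegative function $\Psi$ of the history of a particle,
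$$\mathrm E\sum_{\text{generation }j}\Psi=\mathrm E[W_j\Psi],\tag{8}$$
where the right side refers to the single line.

**Proof of (b).** It suffices to bound $\mathrm E[Z(|\varphi|)^2]$ for the uncapped tree. Put $m_j=\nu_j(|\varphi|1_A)$ for $j\le J$, and $m_{J+1}=(|\varphi|1_A)(X_J,\xi)$. By (5) and the same telescoping, the subtree of a generation-$j$ particle has conditional mean output $m_j/(\delta W_j)$.

Group the ordered pairs of distinct final particles by their last common ancestor. A Poisson variable with mean $\lambda$ has second factorial moment $\lambda^2$. By (8), ancestors in generation $j<J$ contribute
$$\mathrm E\left[W_j\Big(\frac{W_{j+1}}{W_j}\Big)^2\Big(\frac{m_{j+1}}{\delta W_{j+1}}\Big)^2\right]=\delta^{-2}\,\mathrm E[m_{j+1}^2/W_j].$$
The diagonal terms contribute the right-hand expression with $j=J$. Apply Hölder's inequality to $m_{j+1}$, and then the Cauchy–Schwarz inequality and Proposition 2:
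$$\mathrm E[m_{j+1}^2/W_j]\le\big(e^b\delta\|\varphi\|^4\big)^{1/2}\big(\mathrm E[p_{j+1}^3/W_j^2]\big)^{1/2}\le C\delta^2\|\varphi\|^2.$$
Summing the $J+1\le C\ell^2$ contributions proves (b).

**Proof of (c).** Let $a_j$ be the acceptance probability in generation $j$, and set $\kappa=1/\log M$. A particle makes on average at most
$$\min\{M,1/a_j\}\le M^\kappa a_j^{\kappa-1}=e\,a_j^{\kappa-1}\tag{9}$$
runs. Generation 0 costs at most $e^b$. On $K$,
$$w=1+\int_\delta^1u^{-2}\,1\{r<u\}\,du.$$
By (5), (8), and Lemma 1, generation $j\ge1$ costs at most
$$e\,\mathrm E[W_ja_j^{\kappa-1}]\le e^{1+b}\big(1+b\log(1/\delta)\log M\big)\le C\ell^2.$$
Summing over $j$ proves (c).

**Proof of (a).** Let $\mathcal E$ be the event that some generation of the single line needs more than $M$ trials. By (5) and (8),
$$\frac{\mathrm E[\varphi1_A]}{\delta F(t)}-\mathrm E[Z(\varphi)]=\delta^{-1}\mathrm E[(\varphi1_A)(X_J,\xi)\,1_{\mathcal E}].\tag{10}$$
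Given the accepted points and the states, the number of trials in generation $j$ is geometric with parameter $a_j$. It exceeds $M$ with probability $(1-a_j)^M\le\min\{M,1/a_j\}/M$.

By (5), $(X_J,\xi,Y_j)$ has the law of $(X^*,\xi,Y(s_j))$. Use (9) and Lemma 1 for $j\ge1$, and (4) for $j=0$, to obtain
$$\delta^{-1}\Pr\{(X_J,\xi)\in A,\ \mathcal E\}\le C(J+1)\frac{\log M}{M}\le C\delta^2.$$
The last step uses $M\ge(J/\delta)^2$ and $\log M\le CJ$. By Hölder's inequality, (10) has norm at most $C\delta^{3/2}\|\varphi\|$. This completes the proof of Theorem 1. □

### A.2. Proof of Theorem 2

Here $C$ depends only on $c$, and $\ell=\log(dn)$. Since $f\ge1/c$ near $q$, Hoeffding's inequality gives
$$\Pr\{|\hat q-q|>u\}\le2e^{-2nu^2/c^2},\qquad 0<u\le1.$$
Let $\Omega_0=\{|\hat q-q|\le1\}$. Then $\mathrm E[(\hat q-q)^21_{\Omega_0}]\le C/n$ and $\Pr\{\Omega_0^c\}\le2e^{-2n/c^2}$.

Condition on $\hat q=t$, where $|t-q|\le1$. Assumption 1 holds at $t$ with $b=c$, because $\Lambda$ is nonincreasing in $t$. Condition (ii) gives $\|D\|^4\le c$ and $|F(t)-\alpha|\le c|t-q|$. Both $F(t)$ and $\alpha$ are at least $e^{-c}$.

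The quantities $\delta^{-1}\mathrm E[D1_A]$ and $\delta^{-1}\Pr\{A\}$ are the averages of $g_D$ and $f$ over $(t-\delta,t]$. By Theorem 1, condition (iii), and $\mathrm E|S|^2\le c$, each of
$$\bar Z(D)-g_D(q)/\alpha,\qquad \bar Z(1)-f(q)/\alpha,\qquad \bar S-g_S(q)/\alpha$$
has conditional mean square at most $C(\ell^2/n+(t-q)^2)$.

We have $f(q)/\alpha\ge1/c$, and the other two targets have norm at most $C$. So there is a constant $C'$, depending only on $c$, such that (2) is within $\epsilon$ of (1) whenever all three errors are at most $\epsilon/C'$. Markov's inequality on $\Omega_0$, together with the bound on $\Pr\{\Omega_0^c\}$, proves the probability bound.

On $\Omega_0$, the trees cost at most $Cn\ell^4$ in expectation. For arbitrary $t$, the sum of $1/W$ over a generation has mean at most 1, so each generation has mean size at most $n$. The $n$ trees then cost at most $n^2(J+1)M\le C\ell^3n^5$ in expectation. Multiplied by $\Pr\{\Omega_0^c\}$, this is at most $C\ell^3$.

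Taking $n$ of order $N/\log^4(dN)$ gives the final assertion. If this would make $n<8$, the zero estimate already meets the stated bound, since $|q'_\alpha|\le C$. □

### A.3. Proof of Theorem 3

Here $C$ depends only on $\alpha$. All trees use $\sigma=\alpha/(4\bar f)$.

**Lemma 3.** *Let $\theta,\theta^*\in\Theta$ and $t\ge0$ satisfy $F(t;\theta)\ge\alpha/2$ and $F(0;\theta^*)\ge\alpha$. Grow a tree for $h(\cdot;\theta)$ at level $t$, and put $V=Z(D)/\sigma$. The tree has expected cost at most $C\ell^4$, and*
$$\mathrm E|V|^2\le(C\ell\bar fG)^2,\qquad \mathrm E[V]\cdot(\theta-\theta^*)\ge\log\frac\alpha{F(t;\theta)}-C\Gamma\delta.$$

*Proof.* The density bound gives $F(t-\sigma;\theta)\ge\alpha/4$ and $\|D\|\le G$. Theorem 1, with $b=\log(4/\alpha)$, gives the cost and the second moment.

Let $\chi(z)=\min\{1,(t-z)^+/(\sigma\delta)\}$ and $\tilde F(\vartheta)=\mathrm E[\chi(h(X;\vartheta))]$. The function $\chi$ is nonincreasing and log-concave, so $\chi\circ h$ is jointly log-concave. By Prékopa's theorem, $\tilde F$ is log-concave. On $\Theta$,
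$$F(t;\cdot)-\alpha\delta/4\le\tilde F\le F(t;\cdot).\tag{11}$$
For $u\in[0,1]$, log-concavity and the subgradient inequality give
$$\tilde F(\theta)^{1-u}\tilde F(\theta^*)^u\le\tilde F(\theta+u(\theta^*-\theta))\le\mathrm E\big[\chi\big(h(X;\theta)+uD\cdot(\theta^*-\theta)\big)\big].$$
The outer expressions agree at $u=0$. Since $D$ is bounded and the loss has no atoms, dominated convergence lets us compare their right derivatives there:
$$\tilde F(\theta)\log\frac{\tilde F(\theta^*)}{\tilde F(\theta)}\le\frac{\mathrm E[D1_A]}{\sigma\delta}\cdot(\theta-\theta^*).$$
Divide by $F(t;\theta)\in[\alpha/2,1]$. By (11), the left side becomes at least $\log(\alpha/F(t;\theta))-C\delta$. By Theorem 1(a), the right side is then within $C\delta GR/\sigma\le C\Gamma\delta$ of $\mathrm E[V]\cdot(\theta-\theta^*)$. □

**The basic procedure.** Let $\Theta'\subseteq\Theta$ be nonempty, compact, and convex. Choose $\delta$ to be a small constant times $\epsilon/\Gamma$, so that the term $C\Gamma\delta$ in Lemma 3 is at most $\epsilon/8$. Let $v=C\ell\Gamma/R$, so that $v^2$ bounds the second moment in that lemma. Set
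$$T=\lceil(60vR/\epsilon)^2\rceil,\qquad\gamma=R/(v\sqrt T).$$
Start at any $\theta_1\in\Theta'$. For $k=1,\dots,T$, do the following.

1. Let $u_k$ be the empirical $(3\alpha/4)$-quantile of $\lceil C\log(2T)\rceil$ independent losses at $\theta_k$. Put $t_k=\max\{0,u_k\}$.
2. Compute $V_k$ from one tree at $(\theta_k,t_k)$.
3. Let $\theta_{k+1}$ be the projection of $\theta_k-\gamma V_k$ onto $\Theta'$.

Return the average $\bar\theta$ of those $\theta_k$ for which $t_k=0$, if there are any. Averaging over selected steps is a device of switching subgradient methods (see Lan and Zhou 2016).

Suppose that $\Theta'$ contains a feasible point $\theta^*$. Call step $k$ *regular* if $\alpha/2\le F(u_k;\theta_k)\le7\alpha/8$. By Hoeffding's inequality, all steps are regular with probability at least $7/8$. Lemma 3 applies at each regular step, conditionally on everything that precedes its tree. Write $\mathrm E_k$ for this conditional expectation.

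Apply Markov's and Chebyshev's inequalities to sums over the regular steps. With probability at least $1/2$, all steps are regular, the total cost is at most $CT\ell^4$, and
$$\sum_k|V_k|^2\le8Tv^2,\qquad\Big|\sum_k(V_k-\mathrm E_kV_k)\cdot(\theta_k-\theta^*)\Big|\le3vR\sqrt T.$$
We abort the procedure if it would exceed that cost. On the event just described, nonexpansiveness of the projection gives
$$\sum_kV_k\cdot(\theta_k-\theta^*)\le\frac{R^2}{2\gamma}+\frac\gamma2\sum_k|V_k|^2\le4.5\,vR\sqrt T.$$
By Lemma 3,
$$\sum_k\log\frac\alpha{F(t_k;\theta_k)}\le7.5\,vR\sqrt T+\frac{\epsilon T}8\le\frac{\epsilon T}4.$$
Every term with $t_k>0$ is at least $\log(8/7)>\epsilon/4$. Hence there are steps with $t_k=0$, and their terms have average at most $\epsilon/4$. Since $F(0;\cdot)$ is log-concave,
$$F(0;\bar\theta)\ge\alpha e^{-\epsilon/4}\ge\alpha-\epsilon/4.$$

**Repetition and bisection.** Let $\zeta'=\zeta/(1+\lceil\log_2(1/\eta)\rceil)$. To *test* $\Theta'$, repeat the basic procedure $\lceil\log_2(2/\zeta')\rceil$ times. Estimate $F(0;\bar\theta)$ for each output from $\lceil C\epsilon^{-2}\log(1/\zeta')\rceil$ new runs, and accept the output if the estimate is at least $\alpha-\epsilon/2$.

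All these estimates are accurate to $\epsilon/4$ with probability at least $1-\zeta'/2$. So, with probability at least $1-\zeta'$, every accepted point has $F(0;\bar\theta)\ge\alpha-\epsilon$, and some point is accepted if $\Theta'$ contains a feasible point.

First test $\Theta$. Then bisect on $z\in[0,1]$, testing $\{\theta\in\Theta:\psi(\theta)\le z\}$ and rejecting empty sets. When all tests are correct, the lower endpoint never exceeds $\psi^*$, and we hold an accepted point whose objective is at most the upper endpoint. After $\lceil\log_2(1/\eta)\rceil$ rounds, this point meets both requirements. Each basic procedure costs at most $C\Gamma^2\ell^6/\epsilon^2$ runs, which gives the upper bound.

**The lower bound.** Minimizing every 1-Lipschitz convex function on the unit ball to accuracy $\epsilon'$, with success probability $2/3$, requires $\Omega(\epsilon'^{-2})$ value and subgradient queries in sufficiently high dimension (Nemirovski and Yudin 1983; see Garg et al. 2021 for randomized algorithms).

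Given such a function $\phi$, normalized so that $\phi(0)=0$, let $X$ be uniform on $[0,1]$ before standardization. Take $\theta=(z,u)$ with $|z|\le1$ and $-1\le u\le2$, and set
$$h=X/\bar f+\phi(z)-u,\qquad\psi=(u+1)/3.$$
Assumption 3 holds, and one query to $\phi$ simulates one run. The optimal $u$ is $u^*=\min_{|z|\le1}\phi(z)+\alpha/\bar f$. For $\epsilon<\alpha$, a successful output satisfies
$$\phi(\hat z)+(\alpha-\epsilon)/\bar f\le\hat u\le u^*+3\epsilon/\bar f.$$
Thus $\hat z$ minimizes $\phi$ to accuracy $4\epsilon/\bar f$. This requires $\Omega(\bar f^2/\epsilon^2)=\Omega(\Gamma^2/\epsilon^2)$ runs. □

### A.4. Proof of Proposition 1

We hide the band in a random cap, a familiar device in query lower bounds (see, for example, Vence-Nogueira 2026). Let $\mu$ be uniform on the unit ball, and let $B_0$ be the closed concentric ball of measure $1/2$. For a unit vector $u$, let $C_u=\{x\in B_0:u\cdot x>a\}$, where $a>0$ is chosen so that $\mu(C_u)=\delta$. Define
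$$h_u(x)=\begin{cases}\mu\{z\in B_0\setminus C_u:|z|\le|x|\},&x\in B_0\setminus C_u,\\ \mu\{z\in B_0:u\cdot z\le u\cdot x\},&x\in C_u,\\ \mu\{z:|z|\le|x|\},&x\notin B_0.\end{cases}$$
For $0<t<1$, the set $\{h_u\le t\}$ is a ball or the intersection of a ball with a half-space, and it has measure $t$. So $h_u$ is quasiconvex and $h_u(X)$ is uniform. Values in $(1/2-\delta,1/2]$ occur exactly on $C_u$. Outside $C_u$, the function $h_u$ agrees with a radial function $h_0$ that does not depend on $u$.

Now let $u$ be uniform on the sphere, and let $a'$ be $a$ divided by the radius of $B_0$. Any fixed point lies in $C_u$ with probability at most $p=\Pr\{u_1>a'\}$. The density of the first coordinate under $\mu$ is $(1-s^2)/\mathrm E[1-u_1^2]$ times the density of $u_1$. Using the cap bound $\Pr\{u_1>s\}\le e^{-ds^2/2}$ (Ball 1997, Lemma 2.2) at $s=1/\sqrt2$, we obtain
$$2\delta\ge\mathrm E[(1-u_1^2)1\{u_1>a'\}]\ge\tfrac12(p-e^{-d/4}).$$
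Hence $p\le5\delta$.

Run the algorithm on $h_0$ and on $h_u$ with the same random numbers. The two executions agree until a query falls in $C_u$. The queries made on $h_0$ are independent of $u$, so this happens with probability at most $5n\delta$. The same bound therefore holds for some fixed $u$. □
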